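\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{preview}[1]{\par\medskip\noindent\textbf{#1.}\ \itshape}{\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\rk}{rank}

\title{Topology of the Region of Full-Dimensionality for Correlated Equilibria}
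\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the set of games whose correlated equilibrium polytope has a prescribed dimension. For every format with at least two players, each having at least two strategies, we determine the interior of this set in payoff space up to diffeomorphism. In maximal dimension it is the complement of an explicit arrangement of linear subspaces. Its cohomology is torsion-free, and we express its Betti numbers by Stirling numbers. Intermediate dimensions give disjoint unions of such complements, and the games with a unique correlated equilibrium have the homotopy type of a disjoint union of orthogonal groups.
\end{abstract}

\maketitle

\section{Introduction}

In a Nash equilibrium \cite{Nash} the players randomize independently. Aumann \cite{Aum} removed this restriction by adding a mediator, who draws a joint strategy and privately recommends to each player their part of it. The distributions under which nobody gains by disobeying form the \emph{correlated equilibrium polytope} $P_G$ of the game $G$. This polytope is never empty, but its dimension jumps as the payoffs vary. Brandenburg, Hollering and Portakal \cite{BHP} introduced the \emph{region of full-dimensionality}, on which the dimension is as large as possible. They showed that it is semialgebraic and computed it for $(2\times2)$- and $(2\times3)$-games, while the computation for $(2\times2\times2)$-games was out of reach. In this article we ask what this region looks like as a space. Can any two of its games be deformed into each other without the polytope collapsing? Does the region have holes?

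An example suggests that it does. Suppose that the first of two players has three strategies and the second has $d$. Each recommendation leaves the second player with a belief about her opponent, which is a point in a triangle. If she always strictly prefers to obey, these $d$ points are distinct. When the payoffs travel around a loop and the equilibrium follows them, the beliefs therefore trace out a braid. We will see that for $d\ge4$ every pure braid occurs, and that it determines the loop up to homotopy.

Much is known about the dimension of $P_G$ for one game and its small perturbations. Viossat related maximal dimension to Myerson's elementary games \cite{Mye,Vio03} and proved that having a unique correlated equilibrium is an open condition \cite{Vio08}. Rudov, Sandomirskiy and Yariv \cite{RSY} showed that at most two players randomize in such an equilibrium. Draisma, Hoyer and Portakal \cite{DHP} settled the conjecture of \cite{BHP} by proving that a generic $P_G$ is a point or comes from a subgame in which it has maximal dimension. The distributions that are strict correlated equilibria of some game were characterized in \cite{KRV}, see also \cite{AK}. We know of no work on the global topology of these sets of games, beyond what can be read off from the two smallest formats \cite{Cal,BHP}.

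Throughout, there are $n\geq2$ players with $d_1,\dots,d_n\ge2$ strategies, and $D=d_1\cdots d_n$. We write $\cD_\delta$ for the interior of $\{G\mid \dim P_G=\delta\}$ in the space $\R^{nD}$ of payoff tensors. The (open) region of full-dimensionality is $\cD=\cD_{D-1}$.

\begin{preview}{Theorems \ref{th:betti} and \ref{th:full}}
The region $\cD$ is diffeomorphic to the complement of an explicit arrangement of linear subspaces. Its integral cohomology is free, with Poincar\'e polynomial
\begin{equation}\label{eq:poincare}
\sum_{e}\Big(\prod_{i}c(d_i,e_i)\Big)x^{D-e_1\cdots e_n-2\sum_i(d_i-e_i)}
+(n-1)\Big(\prod_i(d_i-1)!\Big)x^{D-2\sum_i(d_i-1)} .
\end{equation}
Here $c(a,b)$ counts permutations of $a$ letters with $b$ cycles, and $e$ runs over the vectors in $[d_1]\times\dots\times[d_n]$ with at least two entries greater than $1$.
\end{preview}

In particular, $\cD$ has $d!$ contractible components for $(2\times d)$-games and is connected in all other formats. It is homotopy equivalent to a wedge of $19$ circles for $(3\times3)$-games, and to a wedge of five $2$-spheres for $(2\times2\times2)$-games. We also answer the question in all lower dimensions.

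\begin{preview}{Theorem \ref{th:middle}}
For $\delta\ge1$, the region $\cD_\delta$ is diffeomorphic to a disjoint union of such complements, one for each choice of subsets of the strategy sets that has $\delta+1$ joint strategies and leaves at least two players with more than one strategy.
\end{preview}

\begin{preview}{Theorem \ref{th:unique}}
The games whose unique correlated equilibrium is a given pure joint strategy form a manifold diffeomorphic to $\R^{nD}$. For a given support on which two players use $m\ge2$ strategies each and the others use one, they form a manifold diffeomorphic to $GL_{m-1}(\R)\times\R^{nD-(m-1)^2}$. The region $\cD_0$ is the disjoint union of these open sets.
\end{preview}

The proofs avoid quantifier elimination. We pair a game with a certificate for the dimension of its polytope. The conditions on such a pair are bilinear, so the space of pairs has convex fibers over both games and certificates. The certificates form a much simpler space.

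\subsection*{Overview}
Section~\ref{sec:polytope} fixes notation and recalls linear programming duality for $P_G$. Section~\ref{sec:arr} introduces the arrangement and computes the cohomology of its complement. Sections~\ref{sec:full}, \ref{sec:middle} and \ref{sec:unique} treat maximal, intermediate and zero dimension, respectively.

\section{The Correlated Equilibrium Polytope and Its Dual Vectors}\label{sec:polytope}

Let $S=[d_1]\times\dots\times[d_n]$. A game is a tuple $G=(X^{(1)},\dots,X^{(n)})$ in $\cG=(\R^S)^n$, which we equip with the maximum norm. For $p\in\R^S$ and distinct $k,l\in[d_i]$ let
\[
h^{(i)}_{kl}(G,p)=\sum_{s_{-i}}\big(X^{(i)}(k,s_{-i})-X^{(i)}(l,s_{-i})\big)\,p(k,s_{-i}),
\]
where $s_{-i}$ runs over the joint strategies of the other players. Then $P_G$ is the set of points of the probability simplex $\Delta_S$ at which all $h^{(i)}_{kl}$ are nonnegative.

A \emph{box} is a nonempty product $T=T_1\times\dots\times T_n\subseteq S$. We use the same notation for games on $T$, such as the restriction $G|_T$. We view $\R^T$ inside $\R^S$, so that $\Delta_T$ is a face of $\Delta_S$.

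\begin{definition}[Elementary Game \cite{Mye}]
A game $H$ on $T$ is \emph{elementary} if there is $p\in\R^T_{>0}$ with $h^{(i)}_{kl}(H,p)>0$ for all $i$ and all distinct $k,l\in T_i$.
\end{definition}

\begin{lemma}[cf.\ \cite{Vio03}]\label{lem:elementary}
The elementary games on $T$ form the interior of the set of games $H$ on $T$ with $\dim P_H=|T|-1$. In every other game of this set, some player has two strategies that always give her the same payoff.
\end{lemma}

\begin{proof}
Being elementary is an open condition which implies $\dim P_H=|T|-1$. Suppose that $P_H$ has this dimension and $H$ is not elementary. Then some $h^{(i)}_{kl}$ vanishes at a relative interior point of $P_H$, hence on $P_H$, hence on $\R^T$. So $k$ and $l$ give player $i$ the same payoffs. Raising her payoffs from $l$ by any $\varepsilon>0$ forces $p(k,\cdot)=0$ and lowers the dimension.
\end{proof}

\begin{remark}\label{rem:space}
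Thus $\cD$ is the set of elementary games. It is the set described by strict inequalities in \cite[Theorem 4.2]{BHP}, and it omits degenerate games of maximal dimension such as $G=0$. In \cite{BHP} games are recorded by their payoff differences, which form the \emph{correlated equilibrium space} $\mathcal S$. We have $\cG\cong\mathcal S\times\R^b$ with $b=\sum_iD/d_i\ge4$, and $P_G$ depends only on the first factor. Our statements about homotopy type therefore hold in $\mathcal S$ as well. Those about diffeomorphism type refer to $\cG$.
\end{remark}

A \emph{generator} is a tuple $Q=(Q_1,\dots,Q_n)$ of $(d_i\times d_i)$-matrices with nonnegative off-diagonal entries and zero row sums. Each $Q_i$ defines a continuous-time Markov chain on $[d_i]$, in which $k$ is \emph{absorbing} if row $k$ vanishes. Define $QG\in\R^S$ by
\[
(QG)(s)=\sum_i\sum_{l\ne s_i}Q_i(s_i,l)\big(X^{(i)}(l,s_{-i})-X^{(i)}(s)\big).
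\]
Equivalently $QG=\sum_iQ_iX^{(i)}$, where $Q_i$ acts on the $i$th index. We have
\begin{equation}\label{eq:dual}
\langle p,QG\rangle=-\sum_i\sum_{k\ne l}Q_i(k,l)\,h^{(i)}_{kl}(G,p).
\end{equation}
Up to normalization, the generators with $QG\ge0$ are the \emph{dual vectors} of \cite{Mye}, which go back to \cite{HS,NM}. For a dual vector and $p\in P_G$, all terms on both sides of \eqref{eq:dual} vanish. By strict complementarity \cite{Tuc}, every game has a \emph{maximal} dual vector, meaning one for which
\[
Q_i(k,l)>0\iff h^{(i)}_{kl}\equiv0\text{ on }P_G,\qquad
(QG)(s)>0\iff p(s)\equiv0\text{ on }P_G .
\]

\section{The Slice Arrangement}\label{sec:arr}

\begin{definition}[Slice Arrangement]
For a box $T$, let $W_T$ be the quotient of $\R^T$ by the tensors of the form $s\mapsto\sum_if_i(s_i)$. The \emph{slice arrangement} consists of the subspaces
\[
L^{(i)}_{kl}=\{z\in W_T\mid z(k,s_{-i})-z(l,s_{-i})\text{ does not depend on }s_{-i}\}
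\]
for $i\in[n]$ and distinct $k,l\in T_i$. We denote its complement in $W_T$ by $\cM_T$.
\end{definition}

If $T$ has side lengths $e=(e_1,\dots,e_n)$, then $W_T$ has dimension
\[
w(e)=e_1\cdots e_n-1-\sum_i(e_i-1).
\]
Sides of length $1$ can be deleted without changing $\cM_T$, and $\cM_T$ is empty if exactly one side is longer than $1$. It thus suffices to study $\cM_S$. We write $d=(d_1,\dots,d_n)$ in this section.

\begin{theorem}\label{th:betti}
The integral cohomology of $\cM_S$ is free, with Poincar\'e polynomial \eqref{eq:poincare}.
\end{theorem}

\begin{proof}
Order the intersections of the subspaces by reverse inclusion, with minimum $\hat0=W_S$. The Goresky--MacPherson formula \cite[Part III]{GM} states that
\begin{equation}\label{eq:GM}
\tilde H^q(\cM_S;\Z)\cong\bigoplus_{L>\hat0}\tilde H_{\operatorname{codim}L-2-q}\big((\hat0,L);\Z\big),
\end{equation}
where an open interval stands for its order complex. The standard facts on posets used below can be found in \cite{Wac}.

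\emph{The lattice.} The intersections are the spaces $L_\pi$, where $\pi=(\pi_1,\dots,\pi_n)$ is a tuple of set partitions of the $[d_i]$ and we intersect all $L^{(i)}_{kl}$ with $k,l$ in a common block of $\pi_i$. Each class in $W_S$ has a unique representative $z$ that vanishes at all $s$ with at most one entry different from $1$. This representative lies in $L^{(i)}_{kl}$ exactly when $z(k,\cdot)=z(l,\cdot)$. Hence $L_\pi$ has a basis consisting of the indicator functions of the products of blocks $B_1\times\dots\times B_n$ in which at least two $B_i$ avoid $1$. If $\pi_i$ has $e_i$ blocks, then $\dim L_\pi=w(e)$.

Let $\cN$ be the set of $\pi$ with at least two $e_i>1$. It is an order ideal in the product of the partition lattices, and $L_\pi=0$ for $\pi\notin\cN$. For $\pi\in\cN$, any two blocks of any $\pi_i$ have different slices in some basis vector, so $L_\pi\subseteq L_{\pi'}$ holds only if $\pi'\le\pi$. The intersection lattice is therefore $\cN$ with one top element added, the zero subspace.

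\emph{Nonzero subspaces.} For $\hat0\ne\pi\in\cN$, the interval $[\hat0,\pi]$ is a geometric lattice of rank $\rho=\sum_i(d_i-e_i)$. By Folkman's theorem, its proper part has free reduced homology concentrated in degree $\rho-2$. The rank is $\prod(|B|-1)!$, the product being over all blocks of all $\pi_i$. This contributes to \eqref{eq:GM} in degree
\[
q=w(d)-w(e)-\rho=D-e_1\cdots e_n-2\rho .
\]
For fixed $e$ the ranks add up to $\prod_ic(d_i,e_i)$. We obtain the first sum in \eqref{eq:poincare}, in which the term $e=d$ accounts for passing to unreduced cohomology.

\emph{The zero subspace.} Put $r=\sum_i(d_i-1)$ and $f=\prod_i(d_i-1)!$. We claim that $\cN\setminus\{\hat0\}$ has reduced homology $\Z^{(n-1)f}$, concentrated in degree $r-3$. This contributes in degree $w(d)-2-(r-3)=D-2r$ and finishes the proof.

Consider tuples of graphs on the vertex sets $[d_1],\dots,[d_n]$, viewed as sets of edges. The tuples in which at least two graphs are disconnected form a simplicial complex $\Gamma$. Taking connected components maps its nonempty faces to $\cN\setminus\{\hat0\}$, and the preimage of each principal order ideal is a simplex. By Quillen's fiber lemma, $\Gamma\simeq\cN\setminus\{\hat0\}$. In the same way, the complex of disconnected graphs on $[d_i]$ is homotopy equivalent to the proper part of the partition lattice.

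We use augmented chain complexes, graded by the number of edges. Let $C_i$ be the acyclic complex spanned by all graphs on $[d_i]$, and let $Z_i$ be its quotient by the disconnected graphs. By the previous paragraph, $Z_i$ has homology $\Z^{(d_i-1)!}$, concentrated in degree $d_i-1$. Hence $Z=\bigotimes_iZ_i$ has homology $\Z^f$, concentrated in degree $r$. With $C=\bigotimes_iC_i$, the quotient maps give a sequence of complexes
\[
0\to C/C(\Gamma)\to\bigoplus_{i=1}^n Z_1\otimes\dots\otimes C_i\otimes\dots\otimes Z_n\to Z^{\oplus n}/\mathrm{diagonal}\to0 .
\]
It is exact, because a tuple with exactly one disconnected graph occurs in exactly one middle summand, while a tuple of connected graphs occurs in all $n$. Both $C$ and the middle term are acyclic. So $H_j(C(\Gamma))\cong H_{j+2}(Z)^{n-1}$, which is $\Z^{(n-1)f}$ for $j=r-2$ and zero otherwise. Faces with $r-2$ edges have dimension $r-3$, as claimed.
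\end{proof}

\section{The Region of Full-Dimensionality}\label{sec:full}

We need two topological tools. The first is a standard fact, which we apply to both projections of a relation, in the manner of Dowker's theorem \cite{Dow}.

\begin{lemma}\label{lem:convex}
Let $B$ be metrizable and let $I\subseteq B\times\R^a$ have nonempty convex fibers over $B$. Suppose that every point of $B$ has a neighborhood with a continuous section, as is the case if $I$ is open. Then $I\to B$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
A partition of unity combines the local sections into a global one. Straight lines in the fibers deform $I$ onto its image.
\end{proof}

The second turns homotopy equivalences into diffeomorphisms. It is an instance of the classical uniqueness of high-dimensional thickenings, due to Mazur and Wall (see \cite{Wal}), and we recall the argument.

\begin{lemma}\label{lem:thick}
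Let $\Omega$ be a union of connected components of some $\cD_\delta$. If $\Omega$ is homotopy equivalent to an open semialgebraic set $M\subseteq\R^w$ with $w<D$, then $\Omega$ is diffeomorphic to $M\times\R^{nD-w}$.
\end{lemma}

\begin{proof}
We may assume that both sets are connected. Put $v=nD$, so that $v\ge8$, $v>2w$ and $v-w\ge3$. By Remark~\ref{rem:space} and the Tarski--Seidenberg theorem, $\Omega=\Omega'\times\R^b$ with $\Omega'$ open and semialgebraic and $b\ge4$. The sets $\Omega'$ and $M$ are diffeomorphic to the interiors of compact manifolds $\bar\Omega'$ and $\bar M$ \cite[Chapter VI]{Shi}. So $\Omega$ is the interior of $V=\bar\Omega'\times\mathbb B^b$, where $\mathbb B^b$ is a closed ball and corners are rounded.

If $Y$ is a compact connected manifold and $a\ge3$, then $\partial(Y\times\mathbb B^a)$ is connected and its inclusion in $Y\times\mathbb B^a$ is an isomorphism on $\pi_1$. Indeed, after removing the submanifold $\partial Y\times0$ of codimension $a$, this boundary deformation retracts to $Y\times\mathbb S^{a-1}$.

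Since $v>2w$, a homotopy equivalence $\bar M\to\operatorname{int}V$ is homotopic to an embedding. Both manifolds are parallelizable, so the normal bundle is stably trivial. Its rank exceeds $w$, so it is trivial. We obtain a submanifold $N\cong\bar M\times\mathbb B^{v-w}$ of $\operatorname{int}V$ whose inclusion is a homotopy equivalence. Let $C=V\setminus\operatorname{int}N$. By the previous paragraph and van Kampen's theorem, the inclusions of $\partial N$, $C$ and $\partial V$ in $V$ are isomorphisms on $\pi_1$. Excision gives $H_*(C,\partial N;\Z[\pi_1])=0$, and Poincar\'e--Lefschetz duality gives the same for $(C,\partial V)$. Thus $C$ is an $h$-cobordism.

An $h$-cobordism of dimension at least $6$ becomes a half-open collar when one end is removed, regardless of its torsion \cite{Sta}. Hence $C\setminus\partial V\cong\partial N\times[0,1)$, and $\operatorname{int}V\cong\operatorname{int}N\cong M\times\R^{v-w}$.
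\end{proof}

Let $\cP_T$ be the set of $p\in\R^T_{>0}$ in which no two parallel slices $p(k,\cdot)$ and $p(l,\cdot)$ are proportional. The entrywise logarithm maps $\cP_T$ homeomorphically onto the preimage of $\cM_T$ in $\R^T$, so $\cP_T\simeq\cM_T$. The next lemma, and the use of scoring rules to prove it, are due to Kizilkale, Rodriguez and Vohra.

\begin{lemma}[\cite{KRV}]\label{lem:score}
Let $p\in\R^T_{>0}$. There is a game $H$ on $T$ with all $h^{(i)}_{kl}(H,p)>0$ if and only if $p\in\cP_T$.
\end{lemma}

\begin{proof}
If $p(k,\cdot)=\lambda p(l,\cdot)$, then $h^{(i)}_{kl}=-\lambda h^{(i)}_{lk}$, so these are not both positive. For $p\in\cP_T$, pay player $i$ the logarithm of the conditional probability $p(s_{-i}\mid s_i)$. Then $h^{(i)}_{kl}$ is a positive multiple of the Kullback--Leibler divergence of the distinct distributions $p(\cdot\mid k)$ and $p(\cdot\mid l)$, and so it is positive.
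\end{proof}

\begin{theorem}\label{th:full}
The region $\cD$ is diffeomorphic to $\cM_S\times\R^{nD-\dim W_S}$.
\end{theorem}

\begin{proof}
Consider the open set
\[
I=\{(G,p)\in\cG\times\R^S_{>0}\mid h^{(i)}_{kl}(G,p)>0\text{ for all $i$ and }k\ne l\}.
\]
Its projections have images $\cD$ and $\cP_S$ by Lemmas~\ref{lem:elementary} and \ref{lem:score}. Both have convex fibers, since each $h^{(i)}_{kl}$ is bilinear. Lemma~\ref{lem:convex} gives $\cD\simeq I\simeq\cP_S\simeq\cM_S$, and Lemma~\ref{lem:thick} applies.
\end{proof}

\begin{example}[$\cD$ for $(2\times d)$-games]\label{ex:2d}
Here $W_S=\R^d/\R\mathbf 1$, with coordinates $\log(p_{1k}/p_{2k})$. The subspaces of the second player are the hyperplanes on which two coordinates agree, and that of the first is the origin. So $\cD$ has $d!$ components, each diffeomorphic to $\R^{4d}$. They record the order in which the columns become best replies as the second player's belief moves from one row to the other. For $d=2$ they correspond to the two orthants of \cite[Example 4.3]{BHP}.
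\end{example}

\begin{example}[$\cD$ for $(2\times2\times2)$-games]
The arrangement consists of three distinct lines through the origin of $\R^4$. Hence $\cD$ is homotopy equivalent to $\mathbb S^3$ with six points removed, that is, to a wedge of five $2$-spheres. Formula \eqref{eq:poincare} indeed gives $1+5x^2$.
\end{example}

\begin{example}[$\cD$ for $(3\times3)$-games]\label{ex:33}
Now $W_S=\R^2\otimes\R^2$, and we remove three planes $\ell\otimes\R^2$ and three planes $\R^2\otimes\ell$, where $\ell$ is a line. The matrices of rank one meet $\mathbb S^3$ in the torus $(\mathbb S^1\times\mathbb S^1)/\pm1$, which separates two open solid tori. The six planes cut this torus into $6\cdot6/2=18$ open squares. So $\cD$ is homotopy equivalent to two circles joined by $18$ edges, and thus to a wedge of $19$ circles. Formula \eqref{eq:poincare} gives $1+(3+3+9+4)x$, in agreement.
\end{example}

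\begin{corollary}
Up to the order of the players, $\cD$ is connected unless the format is $2\times d$. When it is connected, its fundamental group is
\begin{itemize}
\item free of rank $19$ for $(3\times3)$-games,
\item the pure braid group on $d$ strands for $(3\times d)$-games with $d\ge4$,
\item trivial in all remaining formats, in particular whenever $n\ge3$.
\end{itemize}
\end{corollary}

\begin{proof}
The subspace $L^{(i)}_{kl}$ has codimension $D/d_i-1$. Removing subspaces of codimension at least $3$ from an open set affects neither $\pi_0$ nor $\pi_1$. By Examples~\ref{ex:2d} and \ref{ex:33}, only the format $3\times d$ with $d\ge4$ is left, and there we may ignore the subspaces of the first player. The columns of $z\in W_S$ are $d$ points of the plane $\R^3/\R\mathbf 1$ up to a common translation. Avoiding the subspaces of the second player means that these points are distinct.
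\end{proof}

\section{Regions of Intermediate Dimension}\label{sec:middle}

In lower dimensions we also need a certificate that the equilibria stay inside a box.

\begin{definition}
Let $\cF_T$ be the set of games $G$ that admit a generator $Q$, called a \emph{witness}, such that all elements of all $T_i$ are absorbing and $QG>0$ on $S\setminus T$. Let $\cE_T$ be the set of $G\in\cF_T$ for which $G|_T$ is elementary.
\end{definition}

Both sets are open, and a witness satisfies $QG=0$ on $T$. Part (a) of the next lemma is a case of Myerson's dual reduction \cite{Mye}.

\begin{lemma}\label{lem:box}
Let $G\in\cF_T$.
\begin{itemize}
\item[(a)] We have $P_G=P_{G|_T}$.
\item[(b)] For every game $H$ on $T$ there is $G'\in\cF_T$ with $G'|_T=H$ and $\|G'-G\|\le\|H-G|_T\|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q$ be a witness and write $T_{-i}=\prod_{j\ne i}T_j$.

(a) By \eqref{eq:dual} we have $P_G\subseteq\Delta_T$, so $P_G\subseteq P_{G|_T}$. Conversely, let $p\in P_{G|_T}$ and $k\in T_i$ with $p(k,\cdot)\neq0$. Put $u(l)=\sum_{t\in T_{-i}}p(k,t)X^{(i)}(l,t)$ for $l\in[d_i]$. The entries of $t$ are absorbing, so
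\[
(Q_iu)(l)=\sum_{t\in T_{-i}}p(k,t)\,(QG)(l,t)>0\qquad\text{for }l\notin T_i .
\]
Hence $u$ attains its maximum only in $T_i$. As $k$ maximizes $u$ on $T_i$, it does so on $[d_i]$, and $p\in P_G$.

(b) For $l\in T_i$, let $\rho_i(k,l)$ be the probability that the chain $Q_i$ started at $k$ is absorbed at $l$. Then $Q_i\rho_i(\cdot,l)=0$. Write $H-G|_T=(Y^{(1)},\dots,Y^{(n)})$. Obtain $G'$ by adding $\sum_{l\in T_i}\rho_i(k,l)Y^{(i)}(l,t)$ to $X^{(i)}(k,t)$ for all $i$, all $k\in[d_i]$ and all $t\in T_{-i}$. Then $QG'=QG$ and $G'|_T=H$. The bound follows from $\sum_l\rho_i(k,l)\le1$.
\end{proof}

We use the following consequence of \cite[Theorem 3.13]{DHP}: \emph{for all $G$ in a dense open subset of $\cG$, either $P_G$ is a point, or there is a box $T$ with $P_G\subseteq\Delta_T$ and $\dim P_G=|T|-1$.} Since nongeneric games affect the topology, we have to describe all of $\cD_\delta$.

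\begin{proposition}\label{prop:decomp}
For $\delta\ge1$, the region $\cD_\delta$ is the disjoint union of the sets $\cE_T$ with $|T|=\delta+1$.
\end{proposition}

\begin{proof}
For $G\in\cE_T$, the polytope $P_G$ spans $\R^T$ by Lemma~\ref{lem:box}(a). So these open sets are disjoint and lie in $\cD_\delta$.

\emph{Step 1. If $G\in\cD_\delta$, $|T|=\delta+1$, $P_G\subseteq\Delta_T$ and $G|_T$ is elementary, then $G\in\cE_T$.}
Let $Q$ be a maximal dual vector, so that $QG>0$ off $T$. For distinct $k,l\in T_i$, the form $h^{(i)}_{kl}$ is nonzero on $\R^T$, which is the span of $P_G$. Hence $Q_i(k,l)=0$. Any stationary distributions $\sigma_i$ of the $Q_i$ satisfy $\langle\sigma_1\otimes\dots\otimes\sigma_n,QG\rangle=0$, so they are supported in the $T_i$. Every recurrent class of $Q_i$ thus lies in $T_i$ and is a single absorbing state. These states form a box $R\subseteq T$.

Let $\tau_i(k)$ be the expected time to absorption from $k$. Then $Q_i\tau_i$ is $-1$ off $R_i$ and $0$ on $R_i$. The game $G_\varepsilon$ with payoffs $X^{(i)}(s)-\varepsilon\tau_i(s_i)$ satisfies
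\[
(QG_\varepsilon)(s)=(QG)(s)+\varepsilon\,|\{i\mid s_i\notin R_i\}|,
\]
so $G_\varepsilon\in\cF_R$ for $\varepsilon>0$. For small $\varepsilon$ we get $\delta=\dim P_{G_\varepsilon}\le|R|-1$. Hence $R=T$, and $Q$ is a witness for $G$.

\emph{Step 2. The union of the $\cE_T$ is dense in $\cD_\delta$.}
Let $G\in\cD_\delta$ lie in the dense open set quoted above and have pairwise distinct payoffs. We obtain a box $T$ of size $\delta+1$ with $P_G\subseteq P_{G|_T}$. By Lemma~\ref{lem:elementary} the game $G|_T$ is elementary, and Step~1 applies.

\emph{Step 3. The union is all of $\cD_\delta$.}
Let $G\in\cD_\delta$. By Step~2, it is a limit of games $G_j\in\cE_T$ for a fixed box $T$ of size $\delta+1$. For each game $H$ on $T$, Lemma~\ref{lem:box} gives games $G_j^H$ with polytope $P_H$ and
\[
\|G^H_j-G\|\le\|H-G|_T\|+2\|G_j-G\| .
\]
If $H$ is close to $G|_T$ and $j$ is large, then $G_j^H\in\cD_\delta$ and so $\dim P_H=|T|-1$. Thus $G|_T$ is elementary. Taking $H=G|_T$ and letting $j\to\infty$ shows $P_{G|_T}\subseteq P_G$. Both polytopes have dimension $\delta$, so they have the same affine hull and $P_G\subseteq\Delta_T$. Step~1 gives $G\in\cE_T$.
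\end{proof}

Let $\Phi_T$ be the game that pays player $i$ the amount $-1$ if $s_i\notin T_i$, and $0$ otherwise. Suppose that a generator has $Q_i(k,l)=0$ and $Q_i(l,k)>0$ whenever $k\in T_i$ and $l\notin T_i$. Then
\begin{equation}\label{eq:penalty}
Q\Phi_T=0\text{ on }T\qquad\text{and}\qquad Q\Phi_T>0\text{ on }S\setminus T.
\end{equation}

\begin{theorem}\label{th:middle}
For $\delta\ge1$ there is a diffeomorphism
\[
\cD_\delta\cong\bigsqcup_T\ \cM_T\times\R^{nD-\dim W_T},
\]
where $T$ runs over the boxes of size $\delta+1$ with at least two sides longer than $1$. In particular, $\cD_\delta$ has free integral cohomology.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:decomp}, Lemma~\ref{lem:thick} and Theorem~\ref{th:betti}, it suffices to show $\cE_T\simeq\cM_T$ for every box $T$. Let $\cQ_T$ be the set of generators whose rows in $T_i$ vanish and whose other off-diagonal entries are positive. This set is convex, and any witness can be perturbed to lie in it. Consider the open subset
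\[
I=\{(G,p,Q)\mid \text{all }h^{(i)}_{kl}(G|_T,p)>0,\ \ QG>0\text{ on }S\setminus T\}
\]
of $\cG\times\R^T_{>0}\times\cQ_T$. It projects onto $\cE_T$ with convex fibers. The projection to the pairs $(p,Q)$ also has convex fibers, and its image lies in $\cP_T\times\cQ_T$ by Lemma~\ref{lem:score}. Given a pair in this product, extend the game $H$ of that lemma by zero and add a large multiple of $\Phi_T$. By \eqref{eq:penalty} this gives a point of the fiber. Lemma~\ref{lem:convex} yields $\cE_T\simeq I\simeq\cP_T\times\cQ_T\simeq\cM_T$.
\end{proof}

\section{Games with a Unique Correlated Equilibrium}\label{sec:unique}

Let $\cU_T$ be the set of games for which $P_G$ is a single point with support $T$. By \cite[Proposition~1 and Lemma~3]{Vio08}, each $\cU_T$ is open, and the point is a \emph{quasi-strict} Nash equilibrium: no strategy outside its support is a best reply. Thus $\cD_0$ is the disjoint union of the $\cU_T$ over all boxes $T$. By \cite[Corollary~1]{RSY}, the set $\cU_T$ is empty unless the number of sides of $T$ longer than $1$ is zero or two.

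Let $\cQ'_T$ be the convex set of generators with $Q_i(k,l)=0$ for $k\in T_i$, $l\notin T_i$, and with all other off-diagonal entries positive. Put
\[
K(G)=\{p\in\R^T\mid h^{(i)}_{kl}(G,p)=0\text{ for all $i$ and all distinct }k,l\in T_i\}.
\]

\begin{lemma}\label{lem:unique}
A game $G$ lies in $\cU_T$ if and only if $\dim K(G)=1$ and there is $Q\in\cQ'_T$ with
\begin{equation}\label{eq:tight}
QG=0\text{ on }T\qquad\text{and}\qquad QG>0\text{ on }S\setminus T.
\end{equation}
\end{lemma}

\begin{proof}
Let $P_G=\{\sigma\}$ with support $T$. By quasi-strictness, $h^{(i)}_{kl}(G,\sigma)>0$ exactly when $k\in T_i$ and $l\notin T_i$. So a maximal dual vector lies in $\cQ'_T$ and satisfies \eqref{eq:tight}. Every $p\in K(G)$ near $\sigma$ with coordinate sum $1$ lies in $P_G$, so $K(G)=\R\sigma$.

Conversely, \eqref{eq:dual} and \eqref{eq:tight} give $P_G\subseteq K(G)$, so $P_G$ is a point supported in $T$. All strategies in $T_i$ are best replies to it. By quasi-strictness its support equals $T$.
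\end{proof}

\begin{theorem}\label{th:unique}
Let $T$ be a box.
\begin{itemize}
\item If $|T|=1$, then $\cU_T$ is diffeomorphic to $\R^{nD}$.
\item If two sides of $T$ have length $m\ge2$ and all others have length $1$, then $\cU_T$ is diffeomorphic to $GL_{m-1}(\R)\times\R^{nD-(m-1)^2}$, and so $\cU_T\simeq O(m-1)$.
\item In all other cases $\cU_T$ is empty.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J$ be the set of pairs $(G,Q)\in\cU_T\times\cQ'_T$ satisfying \eqref{eq:tight}. Its fibers over $\cU_T$ are nonempty and convex. By \eqref{eq:dual}, the equations in \eqref{eq:tight} form a linear system in the $Q_i(k,l)$ with distinct $k,l\in T_i$, whose matrix is, up to sign, the transpose of the one defining $K(G)$. It has constant rank $|T|-1$ on $\cU_T$, so the orthogonal projection onto its kernel depends continuously on $G$. Applying this projection to a fixed solution gives a local section, since the remaining conditions are open. Hence $J\simeq\cU_T$ by Lemma~\ref{lem:convex}.

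If $|T|=1$, then $\dim K(G)=1$ for every $G$. The fibers of $J\to\cQ'_T$ are then convex and contain $\Phi_T$. So $J$ is contractible, and Lemma~\ref{lem:thick} gives the first statement.

Otherwise we may assume that $|T_1|\ge|T_2|\ge2$ and that the other sides have length $1$. Let $G\in\cU_T$ have the equilibrium $\sigma_1\otimes\sigma_2$. Then $K(G)$ contains $y\otimes\sigma_2$ for each $y\in\R^{T_1}$ that satisfies the $|T_2|-1$ indifference equations of player $2$. This forces $|T_1|=|T_2|$ and proves the third statement.

Now let $|T_1|=|T_2|=m$, and let $A,B$ be the payoff matrices of players $1,2$ on $T$. Fix an $((m-1)\times m)$-matrix $E$ with kernel $\R\mathbf 1$. Then
\[
K(G)=\{p\in\R^{m\times m}\mid EAp^\top=0,\ EB^\top p=0\}=\ker(EB^\top)\otimes\ker(EA).
\]
For $Q\in\cQ'_T$ and $i=1,2$, let $q_i$ be the block of $Q_i$ on $T_i\times T_i$. It generates an irreducible chain, so $\ker q_i=\R\mathbf 1$. The equations in \eqref{eq:tight} read
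\begin{equation}\label{eq:sylvester}
q_1A+Bq_2^\top=0 .
\end{equation}
They imply $\rk EA=\rk q_1A=\rk q_2B^\top=\rk EB^\top$. They also imply $EA\mu=0$ for the stationary distribution $\mu$ of $q_2$. As $\R^m=\R\mu\oplus\operatorname{im}E^\top$, we get $\rk EA=\rk EAE^\top$. So under \eqref{eq:tight}, we have $\dim K(G)=1$ if and only if $EAE^\top$ is invertible. By Lemma~\ref{lem:unique}, the map
\[
J\to GL_{m-1}(\R)\times\cQ'_T,\qquad(G,Q)\mapsto(EAE^\top,Q)
\]
is well defined, and its fibers are cut out by linear equations and inequalities in $G$.

It remains to construct local sections. The image of $q_2$ is $\mu^\perp$, which does not contain $\mathbf 1$. So $Eq_2$ has full row rank, and its Moore--Penrose right inverse $(Eq_2)^+$ is continuous in $Q$. Given $(\Lambda,Q)\in GL_{m-1}(\R)\times\cQ'_T$, put
\[
C=E^+\Lambda\,\big((Eq_2)^+\big)^\top,\qquad A=Cq_2^\top,\qquad B=-q_1C .
\]
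Then \eqref{eq:sylvester} holds and $EAE^\top=\Lambda$. Set all other payoffs to zero and add $\lambda\Phi_T$. By \eqref{eq:penalty}, one large constant $\lambda$ ensures \eqref{eq:tight} on a neighborhood of $(\Lambda,Q)$. Lemma~\ref{lem:convex} gives $J\simeq GL_{m-1}(\R)$. Since $(m-1)^2<D$, Lemma~\ref{lem:thick} completes the proof.
\end{proof}

\begin{example}[$\cD_0$ for two-player games]
For $(2\times2)$-games there are six contractible components. Four belong to the pure joint strategies, and the two points of $O(1)$ correspond to the two versions of Matching Pennies. The $(3\times3)$-games whose unique correlated equilibrium has full support, such as Rock--Paper--Scissors, form two components, each homotopy equivalent to a circle. Once both players have at least four strategies, $\cD_0$ has components homotopy equivalent to $SO(3)\cong\R P^3$. Dimension zero is thus the only dimension in which torsion occurs.
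\end{example}

Table~\ref{tab} collects the homotopy types of all nonempty regions for some small formats.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Dimension $\delta$ & $0$ & $3$ & $5$ & $7$ & $8$\\
\hline\hline
$(2\times2)$ & $6$ points & $2$ points & & & \\
$(2\times3)$ & $12$ points & $6$ points & $6$ points & & \\
$(2\times4)$ & $20$ points & $12$ points & $24$ points & $24$ points & \\
$(2\times2\times2)$ & $20$ points & $12$ points & & $\bigvee_5\mathbb S^2$ & \\
$(3\times3)$ & $27$ points, $2$ circles & $18$ points & $36$ points & & $\bigvee_{19}\mathbb S^1$\\
\hline
\end{tabular}
\medskip
\caption{The homotopy type of $\cD_\delta$.}\label{tab}
\end{table}

\end{document}
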